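# Newton's Method Can Stall on Spectral Moment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask whether Newton's method with an ordinary line search solves the convex dual of the Kullback–Leibler state-covariance interpolation problem. It need not, even in exact arithmetic. Take any input-to-state filter and any positive analytic prior, and let the optimum be close enough to a boundary point whose spectrum has a single nondegenerate zero. Then backtracking, Wolfe and exact line searches all lead to non-optimal boundary points from an open set of starting points.

For the complex first order maximum entropy problem with correlation $\rho$ the analysis is global. Backtracking converges from every start if $\rho^2<2/3$, but not if $\rho^2>2/3$. Each start with a non-real pole fails once $\rho$ is close enough to one. From a certain start within one unit of the optimal value, every choice of step lengths needs at least of the order of $1/(1-\rho^2)$ iterations. Steepest descent with backtracking, in contrast, converges for all filters and feasible data.

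## 1 Introduction

Covariance extension and Nevanlinna–Pick interpolation with a degree constraint can be solved by minimizing a strictly convex function over a cone [3, 7]. The minimum is interior, yet Newton's method often has trouble finding it. This has usually been put down to ill conditioning, and has motivated continuation methods in the spectral factor [2, 4, 14]. Avventi [1] observed that the standard convergence proofs do not apply, since nothing keeps the iterates away from the boundary, and added to the line search a test that forces the norm of the gradient to decrease. On the other hand, global convergence with plain backtracking is proved in [13] for the Hellinger criterion, and is asserted in [5] for a criterion that includes maximum entropy. We know of no example that decides whether the test of [1] repairs the algorithm or only its proof.

We show that it repairs the algorithm, and we determine the mechanism of the failure. Near the simplest boundary points, a Newton step of length $\alpha$ multiplies the distance to the boundary by about $1+2\alpha-\kappa\alpha^2$. Here $\kappa$ measures the slope of the objective along the boundary. When $\kappa$ is large, long steps cause convergence to the boundary and short steps make little progress. One consequence is a counterexample to the assertion in [5].

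Newton's method with a line search is known to fail on convex functions constructed for that purpose [8, 11]. The mechanism found here is closer to Muramatsu's example for affine scaling in semidefinite programming [12], where the iterates also stop at a curved part of the boundary. It occurs here although the gradient points away from the boundary and is unbounded there.

## 2 Notation

We write $\langle X,Y\rangle=\operatorname{tr}XY^*$ for matrices. Functions on the unit circle are written as functions of $\theta$, where $z=e^{i\theta}$, and $\int$ denotes integration against $d\theta/2\pi$. Gradients and Hessians are also regarded as linear and bilinear forms, written $\nabla f[P]$ and $\nabla^2f[P,P']$. A prime on an iterate, or on a quantity attached to it, denotes its value after one step. Analytic means real analytic.

## 3 State-covariance interpolation

Let $G(z)=(zI-A)^{-1}B$, where $A\in\mathbb C^{n\times n}$ is stable, $B\in\mathbb C^{n\times m}$ has full column rank and $(A,B)$ is reachable. Let $\mathcal L$ be the range of $\Gamma(F)=\int GFG^*$ on Hermitian valued functions. The data are a positive definite $\Sigma\in\mathcal L$, which is the condition for feasibility [6], and a scalar prior $\Psi$. Throughout, $\Psi$ is positive and analytic on the circle.

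By *real data* we mean that $A,B,\Sigma$ are real, $\Psi$ is even, and $\mathcal L$ is restricted to real matrices. Sections 3 and 4 cover both cases.

### 3.1 The dual problem

Put $Q_\Lambda=G^*\Lambda G$. For Hermitian $\Lambda$ this function vanishes identically exactly when $\Lambda\perp\mathcal L$. The dual problem is to minimize
$$J(\Lambda)=\langle\Lambda,\Sigma\rangle-\int\Psi\log\det Q_\Lambda$$
over the open cone $\mathcal K=\{\Lambda\in\mathcal L:Q_\Lambda>0\text{ on the circle}\}$. On $\mathcal K$ we have
$$\nabla J=\Sigma-\Gamma(\Psi Q_\Lambda^{-1}),\qquad \nabla^2J[P,P]=\int\Psi\operatorname{tr}(Q_\Lambda^{-1}Q_P)^2 .$$
There is a unique minimizer $\hat\Lambda$, and it lies in $\mathcal K$ [1, 7]. Every point of $\mathcal K$ is the minimizer for some $\Sigma$, and $\hat\Lambda$ depends continuously on $\Sigma$ by the implicit function theorem.

At a boundary point the smallest eigenvalue of $Q_\Lambda$ is $O((\theta-\bar\theta)^2)$ for some $\bar\theta$. By Fatou's lemma, the interpolation error $\|\nabla J\|$ therefore tends to infinity along any sequence that converges to the boundary.

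### 3.2 The objective near the boundary

We study the following boundary points.

**Definition 3.1** A boundary point $\bar\Lambda$ of $\mathcal K$ is *simple* if $\det Q_{\bar\Lambda}$ has exactly one zero $\bar\theta$ on the circle, and this zero has order two. For real data we require instead exactly two zeros $\pm\bar\theta\neq0,\pi$, each of order two.

Such points exist whenever $n>m$, or $n\ge m+2$ for real data. Indeed, let $k_1,\dots,k_m$ be the controllability indices. There is a polynomial matrix $\Pi$, nonsingular on the circle, such that the products $ZG\Pi$ with constant $m\times n$ matrices $Z$ are all the polynomial matrices whose $j$th column has degree less than $k_j$ [9]. One of them has determinant $z-1$, or $z^2+1$ for real data. The projection of the corresponding $Z^*Z$ onto $\mathcal L$ is simple.

Let $\bar\Lambda$ be simple. The kernel of $Q_{\bar\Lambda}(\bar\theta)$ is spanned by one unit vector $\bar v$. For $\xi=(\theta,u)\in\mathbb R\times\bar v^\perp\cong\mathbb R^{2m-1}$ define the linear functional
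$$\ell_\xi(\Lambda)=(\bar v+u)^*Q_\Lambda(\theta)(\bar v+u),$$
and let $D\ell_\xi$ denote its gradient in $\xi$. Minimizing over $u$ gives a Schur complement $d_\Lambda(\theta)$ of $Q_\Lambda(\theta)$, and $d_{\bar\Lambda}$ has a zero of order two at $\bar\theta$.

Hence, for $\Lambda$ near $\bar\Lambda$, the function $\xi\mapsto\ell_\xi(\Lambda)$ has a nondegenerate local minimum at a point $\xi(\Lambda)$, with value $\mu(\Lambda)$ and Hessian $M(\Lambda)>0$. All three are analytic, and locally $\mathcal K=\{\mu>0\}$. With $\ell=\ell_{\xi(\Lambda)}$ we have
$$\nabla\mu=\ell,\qquad\nabla^2\mu[P,P']=-D\ell(P)^TM^{-1}D\ell(P').\tag{1}$$
Locally the boundary is the union of the flat faces
$$F_\xi=\{\Lambda\in\mathcal L:\ell_\xi(\Lambda)=0,\ D\ell_\xi(\Lambda)=0\}.$$
The following description is proved in the appendix.

**Lemma 3.1** *In a neighbourhood of a simple point the following hold.*

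1. *$J=h-2w\sqrt\mu$ where $\mu\ge0$. The functions $h$ and $w>0$ are analytic across the boundary, and $w$ and $h-\langle\cdot,\Sigma\rangle$ do not depend on $\Sigma$. If $m=1$ then $w(\bar\Lambda)=\Psi(\bar\theta)/\sqrt{2M}$, or twice this for real data.*
2. *The $2m$ functionals $\ell_\xi,D\ell_\xi$ are linearly independent on $\mathcal L$.*
3. *$\nabla^2h$ is positive definite on $F_\xi$.*

**Definition 3.2** A *stall point* is a simple point at which $J$ is stationary along its face. At such a point $\nabla h=b_0\ell+b^TD\ell$ for unique $b_0\in\mathbb R$ and $b\in\mathbb R^{2m-1}$. Its *index* is
$$\kappa=\frac{b^TMb}{2w^2}.$$

Lemma 4.3 below expresses $\kappa$ through the longest feasible Newton step, so $\kappa$ does not depend on the local coordinates.

For $m=1$ there is a convenient formula. By Lemma 3.1 the stall points form locally a curve $\Lambda(\theta)$, parameterized by the zero. Differentiating $\ell_\theta(\Lambda(\theta))=D\ell_\theta(\Lambda(\theta))=0$ shows that $V(\theta)=J(\Lambda(\theta))$ has derivative $-Mb$. Therefore
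$$\kappa=\Big(\frac1\Psi\frac{dV}{d\theta}\Big)^2,\qquad\text{or}\qquad\kappa=\Big(\frac1{2\Psi}\frac{dV}{d\theta}\Big)^2\ \text{ for real data.}\tag{2}$$

An optimum near a simple point is accompanied by stall points of nearly any prescribed index.

**Proposition 3.1** *Let $\bar\Lambda$ be simple and let $I\subset(0,\infty)$ be a nonempty open interval. Whenever $\Sigma$ is such that $\hat\Lambda$ is close enough to $\bar\Lambda$, there is a stall point with index in $I$.*

**Proof.** Mark values at $\hat\Lambda$ by a hat and put $\hat\varepsilon=\sqrt{\hat\mu}$. The equation $\nabla J(\hat\Lambda)=0$ reads
$$\nabla h(\hat\Lambda)=(\hat w/\hat\varepsilon)\,\ell_{\hat\xi}+2\hat\varepsilon\,\nabla w(\hat\Lambda).$$
Fix $\zeta$ with $\frac12\zeta^TM(\bar\Lambda)\zeta\in I$ and put $\xi=\hat\xi+\hat\varepsilon\zeta$. Since $\nabla^2h$ does not depend on $\Sigma$, Taylor's formula gives
$$\nabla h(\Lambda)=(\hat w/\hat\varepsilon)\,\ell_\xi-\hat w\,\zeta^TD\ell_\xi+O(\hat\varepsilon+\|\Lambda-\hat\Lambda\|),$$
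with constants independent of $\Sigma$.

Both $\ell_\xi(\hat\Lambda)$ and $D\ell_\xi(\hat\Lambda)$ are $O(\hat\varepsilon)$, so $F_\xi$ contains a point within $O(\hat\varepsilon)$ of $\hat\Lambda$. At that point the gradient of $h$ along $F_\xi$ is $O(\hat\varepsilon)$. By Lemma 3.1(3), the restriction of $h$ to $F_\xi$ has a stationary point within $O(\hat\varepsilon)$ of $\hat\Lambda$. This is a stall point with $b=-\hat w\zeta+O(\hat\varepsilon)$. Its index tends to $\frac12\zeta^TM(\bar\Lambda)\zeta$ as $\hat\Lambda\to\bar\Lambda$. □

## 4 Descent algorithms

Newton's method generates $\Lambda_{k+1}=\Lambda_k+\alpha_kP_k$, where $\nabla^2J[P_k,\cdot]=-\nabla J$ at $\Lambda_k$. At a given iterate we write $\Delta=-\nabla J[P]=\nabla^2J[P,P]$, and $\alpha_{\max}\in(0,\infty]$ for the supremum of the feasible step lengths.

### 4.1 Line search

Fix $\gamma\in(0,1)$ and $\eta\in(0,\frac12)$. *Backtracking* takes the first $\alpha$ among $1,\gamma,\gamma^2,\dots$ such that
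$$\Lambda+\alpha P\in\mathcal K,\qquad J(\Lambda+\alpha P)\le J(\Lambda)+\eta\alpha\nabla J[P].\tag{3}$$
To treat other rules at the same time, we call a rule *$\nu$-long*, for $0<\nu\le1$, if its steps satisfy
$$\nu\min(1,\alpha_{\max})\le\alpha<\alpha_{\max}.$$

**Lemma 4.1** *Along Newton directions, backtracking is $\frac\gamma2$-long. A feasible rule that satisfies the Wolfe curvature condition $\nabla J(\Lambda+\alpha P)[P]\ge-\eta_w\Delta$, with $0\le\eta_w<1$, is $\frac{1-\eta_w}2$-long. In particular exact line search is $\frac12$-long.*

**Proof.** Let $\varphi(\alpha)=J(\Lambda+\alpha P)$. The eigenvalues of $Q_\Lambda^{-1}Q_P$ are at least $-1/\alpha_{\max}$, so the second derivative of $\varphi$ is at most $\Delta(1-\alpha/\alpha_{\max})^{-2}$. Integrating, we get for $\alpha\le\alpha_{\max}/2$
$$\frac{d\varphi}{d\alpha}\le-(1-2\alpha)\Delta,\qquad\varphi(\alpha)\le\varphi(0)-\alpha(1-\alpha)\Delta.$$
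The first bound gives the claim on the curvature condition. The second shows that (3) holds for all $\alpha\le\frac12\min(1,\alpha_{\max})$. □

### 4.2 Failure of Newton's method

By Lemma 3.1(2) we can choose a basis of $\mathcal L$, analytic in $\xi$ and split into blocks $E_0,E_1,E_2$, such that
$$\ell(E_0)=1,\quad D\ell(E_0)=0,\qquad\ell(E_1)=0,\quad D\ell(E_1)=I,$$
and $E_2$ spans $F_\xi$. We evaluate it at $\xi(\Lambda)$ and put
$$\varepsilon=\sqrt\mu,\qquad r=E_2^T\nabla h,\qquad H=E_2^T\nabla^2h\,E_2 .$$
The stall points are the solutions of $\mu=0$, $r=0$. After rescaling, the Newton direction is regular up to the boundary.

**Lemma 4.2** *Near a simple point write the Newton direction as*
$$P=\varepsilon^2p_0E_0+\varepsilon E_1p_1+E_2p_2 .$$
*Then $p_0,p_1,p_2$ are analytic functions of $(\Lambda,\varepsilon,\Sigma)$, including at $\varepsilon=0$, and $p_2=-H^{-1}r+O(\varepsilon)$. At a stall point, $p_0=2$, $p_1=-Mb/w$ and $p_2=0$.*

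**Proof.** By (1) and Lemma 3.1,
$$\nabla J=\nabla h-2\varepsilon\nabla w-\frac w\varepsilon\,\ell$$
and
$$\begin{aligned}\nabla^2J[P,P']={}&(\nabla^2h-2\varepsilon\nabla^2w)[P,P']-\frac{\nabla w[P]\,\ell(P')+\nabla w[P']\,\ell(P)}\varepsilon\\&+\frac w\varepsilon D\ell(P)^TM^{-1}D\ell(P')+\frac w{2\varepsilon^3}\ell(P)\ell(P').\end{aligned}\tag{4}$$
Test the Newton equation against $\varepsilon E_0$, $E_1$ and $E_2$. This gives a linear system for $(p_0,p_1,p_2)$ whose coefficients are analytic in $(\Lambda,\varepsilon,\Sigma)$. At $\varepsilon=0$ it is
$$\tfrac w2p_0-\nabla w[E_2p_2]=w,\qquad wM^{-1}p_1+E_1^T\nabla^2h\,E_2p_2=-E_1^T\nabla h,\qquad Hp_2=-r.$$
This system is block triangular with invertible diagonal blocks, and all the claims follow. □

We can now describe one step.

**Lemma 4.3** *Let $\bar\Lambda$ be a stall point of index $\kappa$, and put $q(\alpha)=1+2\alpha-\kappa\alpha^2$. Let $\Lambda\in\mathcal K$ tend to $\bar\Lambda$, and let the data tend to $\Sigma$. Then, uniformly for $\alpha$ in compact subsets of $(0,\infty)$, the point $\Lambda'=\Lambda+\alpha P$ satisfies*
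$$\mu'=(q(\alpha)+o(1))\,\mu,\qquad r'=(1-\alpha)r+O(\varepsilon+|r|^2).\tag{5}$$
*If in addition $\alpha\le1$ and $\Lambda'\in\mathcal K$, then*
$$J(\Lambda')\le J(\Lambda)-(\tfrac12\alpha-o(1))\Delta.\tag{6}$$

**Proof.** By Lemma 4.2, $\|P\|=O(\varepsilon+|r|)=o(1)$. At $\xi(\Lambda)$ the function $\xi\mapsto\ell_\xi(\Lambda')$ has value $\varepsilon^2(1+\alpha p_0)$, gradient $\alpha\varepsilon p_1$ and Hessian $M+o(1)$. Hence its minimizer is $\xi(\Lambda)+O(\varepsilon)$, and its minimum is
$$\varepsilon^2\big(1+\alpha p_0-\tfrac12\alpha^2p_1^TM^{-1}p_1+o(1)\big).$$
This is the first formula in (5). Since $E_2$ changes by $O(\varepsilon)$, we have $r'=r+\alpha Hp_2+O(\varepsilon+\|P\|^2)$, which is the second.

Put $Y=p_2^THp_2$. From (4) and Lemma 3.1,
$$\Delta=Y+2w\varepsilon(1+\kappa)+o(Y+\varepsilon),$$
$$J(\Lambda')-J(\Lambda)+\alpha\Delta=\tfrac12\alpha^2Y+2w\varepsilon\big(1+\alpha-\sqrt{\mu'/\mu}\big)+o(Y+\varepsilon).$$
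For $\alpha\le1$, (5) gives
$$1+\alpha-\sqrt{\mu'/\mu}=\frac{\alpha^2(1+\kappa)+o(1)}{1+\alpha+\sqrt{\mu'/\mu}}\le\frac\alpha2(1+\kappa)+o(1).$$
Thus $J(\Lambda')-J(\Lambda)+\alpha\Delta\le(\frac12\alpha+o(1))\Delta$. □

In particular, for $\kappa>0$, $\alpha_{\max}$ tends to the positive root $(1+\sqrt{1+\kappa})/\kappa$ of $q$.

We say that a stall point $\bar\Lambda$ *traps* a step rule if, for all $\Lambda_0\in\mathcal K$ near $\bar\Lambda$ and all data near $\Sigma$, the Newton iterates converge to a stall point. The limit is then not optimal, and the interpolation error tends to infinity.

**Theorem 4.1** *Let $\bar\Lambda$ be a stall point of index $\kappa$.*

1. *Suppose no $\gamma^j$ is a root of $q$, and let $\bar\alpha$ be the largest $\gamma^j$, $j\ge0$, with $q(\gamma^j)>0$. If $\kappa\bar\alpha>2$, then $\bar\Lambda$ traps backtracking. If $\kappa\bar\alpha<2$, no sequence generated by backtracking converges to $\bar\Lambda$.*
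2. *If $\kappa>3$ and $\nu(1+\sqrt{1+\kappa})>2$, then $\bar\Lambda$ traps every $\nu$-long rule.*

**Proof.** By (6) and $\eta<\frac12$, backtracking accepts the first feasible trial step near $\bar\Lambda$. In case 1 this step is $\bar\alpha$, by (5). Note that $q(\alpha)<1$ exactly when $\kappa\alpha>2$. If $\kappa\bar\alpha<2$, then $\mu$ increases at every step near $\bar\Lambda$, so it cannot tend to zero.

In the remaining cases there are a neighbourhood of $(\bar\Lambda,\Sigma)$ and a compact subinterval of $(2/\kappa,2)$ that contains every step taken in that neighbourhood. In case 2 this follows from the limit of $\alpha_{\max}$, which is less than one. After shrinking the neighbourhood, (5) gives constants $\beta<1$ and $C$ such that
$$\varepsilon'\le\beta\varepsilon,\qquad|r'|\le\beta|r|+C\varepsilon .$$
For large $L$, the quantity $Z=|r|+L\varepsilon$ is therefore multiplied by at most $(1+\beta)/2$ at each step. Each step has norm $O(Z)$, so the path has total length $O(Z_0)$ for as long as it stays in the neighbourhood.

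Now $Z_0\to0$ as the starting point and the data tend to $(\bar\Lambda,\Sigma)$. Thus for nearby starts the iterates never leave the neighbourhood, and they converge to a point with $\mu=0$ and $r=0$. □

For $\gamma=\frac12$ the ranges $2<\kappa<3$, $4<\kappa<8$ and $\kappa>8$ trap, while $\kappa<2$ and $3<\kappa<4$ repel. For the range $\kappa>8$ we use part 2, since backtracking is locally $\gamma$-long. When $2<\kappa<3$ the method fails while taking full Newton steps. By (6), each of them asymptotically achieves at least the decrease $\Delta/2$ that the quadratic model predicts.

Combining Theorem 4.1 with Proposition 3.1 and Lemma 4.1 gives the following.

**Corollary 4.1** *Fix $\nu$ and a simple point $\bar\Lambda$. Whenever the optimum is close enough to $\bar\Lambda$, there is a nonempty open set of starting points from which Newton's method, with any $\nu$-long rule, converges to a non-optimal boundary point.*

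*In particular, consider any filter with $n>m$ ($n\ge m+2$ for real data) and any positive analytic prior. Then backtracking, Wolfe and exact line searches fail for a nonempty open set of data.*

### 4.3 Convergence of steepest descent

The failure is caused by the Newton direction. Steepest descent needs no additional test, and for it we make no assumption on the boundary. The first half of the proof is the quasi-Fejér argument used in [10].

**Theorem 4.2** *Let $P_k=-\nabla J(\Lambda_k)$ and choose $\alpha_k$ by backtracking. Then $\Lambda_k\to\hat\Lambda$ for every $\Lambda_0\in\mathcal K$.*

**Proof.** By (3) and $\alpha_k\le1$, the series $\sum\alpha_k^2\|P_k\|^2$ converges. If $\Lambda$ lies in the closure of $\mathcal K$ and $J(\Lambda)\le\inf_kJ(\Lambda_k)$, convexity gives
$$\|\Lambda_{k+1}-\Lambda\|^2\le\|\Lambda_k-\Lambda\|^2+\alpha_k^2\|P_k\|^2 .$$
Taking $\Lambda=\hat\Lambda$ shows that the sequence has a cluster point $\bar\Lambda$. By Fatou's lemma $J$ is lower semicontinuous, so we may also take $\Lambda=\bar\Lambda$. It follows that $\Lambda_k\to\bar\Lambda$.

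Suppose $\bar\Lambda$ is on the boundary, and let $\mathcal N$ be the set of outward unit normals to $\mathcal K$ at $\bar\Lambda$. Since $\|P_k\|\to\infty$ while $J(\Lambda_k)$ is bounded, the gradient inequality puts every cluster point of $-P_k/\|P_k\|$ in $\mathcal N$.

Let $N_0$ be the point of least norm in the convex hull of $\mathcal N$. Since $\mathcal K$ is open, $\langle N_0,\Lambda-\bar\Lambda\rangle<0$ for all $\Lambda\in\mathcal K$. Also $\langle N,N_0\rangle\ge\|N_0\|^2>0$ for $N\in\mathcal N$. Hence the negative numbers $\langle N_0,\Lambda_k-\bar\Lambda\rangle$ eventually decrease, which contradicts their convergence to zero.

Thus $\bar\Lambda\in\mathcal K$. Near it the Hessian is bounded, so the steps are bounded below and (3) gives $\nabla J(\bar\Lambda)=0$. □

### 4.4 About the usual starting point

Starting from white noise with the correct variance does not avoid the traps. Consider real covariance extension with $m=1$, $G=(z^{-3},z^{-2},z^{-1})^T$ and $\Psi=1$. Let $\Sigma$ be the Toeplitz matrix with first row $(s_0,s_1,s_2)$, and put $S=s_0+2s_1\cos\theta+2s_2\cos2\theta$. The row
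$$\bar s=\big(1,\tfrac{30}{59},-\tfrac{25}{59}\big)$$
gives a positive definite matrix.

**Proposition 4.1** *Let $\gamma=\frac12$ and $\eta\le\frac1{100}$. For all $s$ close enough to $\bar s$ such that $S<2$ on the circle, Newton's method with backtracking, started at $Q=1$, converges to a non-optimal boundary point. These $s$ form an open set, which contains $(1,t\bar s_1,t\bar s_2)$ for all $t<1$ close to one.*

**Proof.** At $Q=1$ the Newton direction is $Q_P=1-S$, so the full step leads to $2-S$. For $s=\bar s$ this is
$$\bar Q=\tfrac1{59}(10\cos\theta-3)^2,$$
a simple point. There $J=\frac{431}{3481}+\log\frac{59}{25}<0.983$, while at the start $J=1$ and $\Delta=\frac{3050}{3481}$. Since $J$ is continuous up to the boundary near $\bar Q$, the full step is accepted for the stated $s$.

The face of $\bar Q$ is a ray. On the ray through $(\cos\theta-x)^2$, the minimum of $J$ is $1+\log4T(x)$, where $T(x)=\frac12(s_0+s_2)-2s_1x+s_0x^2$. It is attained where $\sigma=\langle\Lambda,\Sigma\rangle$ equals one. For $s=\bar s$ and $x=\frac3{10}$, formula (2) gives
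$$\kappa=\frac{(1-x^2)(s_1-x)^2}{T(x)^2}=\frac{91}{100}\Big(\frac{1230}{431}\Big)^2\in(4,8).$$
So this stall point is a trap. It remains to show that the iterates come close to it, given that $\sigma=\frac{431}{3481}$ at $\bar Q$.

Near the segment $\frac1{10}\le\sigma\le2$ of the ray, Lemma 4.2 gives $P=(1-\sigma)\Lambda+O(\varepsilon)$. It also shows that, at the minimum of $Q_\Lambda$, the function $Q_P$ is $O(\varepsilon^2)$ and its derivative is $O(\varepsilon)$. Hence $|Q_P|\le CQ_\Lambda$ on the circle, and the steps are bounded below by Lemma 4.1.

Each step multiplies $\mu$ by at most $1+C$, moves $\xi$ by $O(\varepsilon)$, and satisfies
$$1-\sigma'=(1-\alpha\sigma)(1-\sigma)+O(\varepsilon).$$
So a fixed number of steps leads into any given neighbourhood of the trap, provided $s$ is close enough to $\bar s$. □

With $\Psi=1$, the functional of [5] is $J$ up to an affine change of variable and a constant, and the starting point used there is $Q=1$. Thus the global convergence asserted in [5, Section VI] fails for these line search parameters. The argument there needs sublevel sets that are closed and contained in the open feasible set. The existence and uniqueness results of [5] are not affected.

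## 5 The first order problem

We now obtain global results for the smallest problem with a curved boundary. Take the complex case with
$$m=1,\qquad G=(z^{-2},z^{-1})^T,\qquad\Psi=1,\qquad\Sigma=\begin{bmatrix}1&\rho\\\rho&1\end{bmatrix},\quad0<\rho<1 .$$
Any non-diagonal Toeplitz data reduce to this by scaling and a shift in frequency. Put $\delta=1-\rho^2$.

### 5.1 The iteration in closed form

Write
$$Q=t-x\cos\theta-y\sin\theta=a\,|1-\lambda e^{-i\theta}|^2,\qquad a>0,\quad|\lambda|<1,$$
and call $\lambda$ the *pole*. Define
$$\begin{aligned}D&=\sqrt{t^2-x^2-y^2}=a(1-|\lambda|^2),&N&=t+D=2a,\\ \sigma&=t-\rho x=a(\delta+|\lambda-\rho|^2),&R&=N|\lambda-\rho|.\end{aligned}$$
Then $x+iy=N\lambda$, $R^2=2N\sigma-\delta N^2$ and $J=\sigma-\log a$. The optimum is $\lambda=\rho$, $\sigma=1$, and
$$J-J(\hat\Lambda)=\sigma-1-\log\sigma+\log\big(1+|\lambda-\rho|^2/\delta\big).\tag{7}$$

**Lemma 5.1** *We have $\Delta=(1-\sigma)^2+DR^2/N$ and $1/\alpha_{\max}=\max(0,R+D-1)$. For a feasible Newton step put*
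$$c=1+\alpha(1-\sigma),\qquad\tau=\frac{\alpha D}c,\qquad\chi=\frac{\delta N}\sigma=\frac{2\delta}{\delta+|\lambda-\rho|^2}.$$
*Then $c>0$ and*
$$y'=c(1-\tau)y,\qquad\sigma'=c(1-2\tau+\chi\tau)\sigma,\qquad N'\le cN,\tag{8}$$
$$D'^2=D^2\big[(1+\alpha(1-D))^2-\alpha^2R^2\big]\le D^2\big[(1+\alpha)^2-\alpha^2R^2\big].\tag{9}$$

**Proof.** In the coordinates $(t,x,y)$ let
$$P=(1-\sigma-D)(t,x,y)+D\,(N-\sigma,\ \rho N,\ 0),$$
and denote derivatives along $P$ by a dot. Direct calculation gives
$$\dot D=D(1-D),\qquad\dot N=N(1-\sigma),\qquad\dot\lambda=D(\rho-\lambda).\tag{10}$$
The gradient of $\log a$ is $T=(1,-\operatorname{Re}\lambda,-\operatorname{Im}\lambda)/D$. By (10), $\dot T=(1,-\rho,0)-T$, which is the Newton equation.

The formulas for $y'$ and $\sigma'$ follow by linearity, and $\Delta=\dot N/N-\dot\sigma$. The bound on $N'$ follows from the concavity of $N$, and it implies $c>0$.

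The quadratic form $t^2-x^2-y^2$ takes the value $D^2[(1-D)^2-R^2]$ at $P$. This gives the equality in (9). Hence a step is feasible exactly when $1+\alpha(1-D)>\alpha R$, which gives both $\alpha_{\max}$ and the inequality in (9). □

### 5.2 Global behaviour

Every nonzero boundary point is simple. The stall points are given by $\lambda=e^{i\theta}$ and $\sigma=1$. By (2) their indices are
$$\kappa(\theta)=\Big(\frac{\rho\sin\theta}{1-\rho\cos\theta}\Big)^2,\qquad\text{with}\qquad\max_\theta\kappa=\frac{\rho^2}{1-\rho^2},$$
and at these points $R^2=1+\kappa$. This leads to a sharp threshold.

**Theorem 5.1** *Consider Newton's method with backtracking, for any $\gamma\in(0,1)$ and $\eta\in(0,\frac12)$. If $\rho^2<2/3$, or if $\lambda_0$ is real, the iterates converge to the optimum. If $\rho^2>2/3$, they converge to a non-optimal boundary point from a nonempty open set of starting points.*

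**Proof.** If $\rho^2>2/3$, some stall point has $2<\kappa<3$, and Theorem 4.1(1) applies with $\bar\alpha=1$.

For the first claim, (7) shows that $\sigma_k$, and hence $N_k$, stays in a compact subset of $(0,\infty)$. By Lemmas 4.1 and 5.1 the steps are bounded below, so $\Delta_k\to0$. Thus $\sigma_k\to1$ and $D_kR_k^2\to0$. If $\liminf R_k=0$, then (7) and the monotonicity of $J$ give convergence to the optimum.

Otherwise $D_k\to0$, and all cluster points are stall points. Their indices are less than $2$ if $\rho^2<2/3$. They are zero if $\lambda_0$ is real, because then $y_k=0$ for all $k$. In either case Lemma 4.3 shows that eventually $\alpha_k=1$. By (9), $D_{k+1}^2/D_k^2$ then approaches the set of values $3-\kappa>1$. This contradicts $D_k\to0$. □

As $\rho\to1$ the failure becomes the rule. The real poles are the only starting points that it does not reach.

**Theorem 5.2** *For every $\nu\in(0,1]$ and $\iota\in(0,1)$ there are $\rho_0<1$ and $c_0>0$ with the following property. If $\rho_0<\rho<1$ and $|\operatorname{Im}\lambda_0|\ge\iota$, then for every $a_0>0$ and every $\nu$-long rule the Newton iterates satisfy*
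$$|\operatorname{Im}\lambda_k|\ge c_0,\qquad J(\Lambda_k)-J(\hat\Lambda)\ge\log\Big(1+\frac{c_0^2}{1-\rho^2}\Big)\qquad\text{for all }k.$$

**Proof.** Put $Y=|y|$ and
$$X=\frac Y\sigma=\frac{2|\operatorname{Im}\lambda|}{\delta+|\lambda-\rho|^2},\qquad W=\frac{Y^2}{2N\sigma}=\frac{(\operatorname{Im}\lambda)^2}{\delta+|\lambda-\rho|^2}\le1 .$$
Initially $X_0\ge\iota/2$ and $W_0\ge\iota^2/4$. In a step with $\chi\le\frac12$, the positivity of $\sigma'$ gives $\tau<\frac23$, and (8) gives
$$|\operatorname{Im}\lambda'|\ge e^{-2\tau}|\operatorname{Im}\lambda|,\qquad X'\ge(1+\tfrac\tau2)X,\qquad W'\ge e^{\tau^2-9\chi\tau}\,W.\tag{11}$$
For the last inequality, note that $W'/W\ge1/(1-s)\ge e^s$ with $s=(\tau^2-\chi\tau)/(1-\tau)^2$. We will use the bound on $\sum\tau_j^2$ that (11) provides to bound $\sum\tau_j$.

Put $W_*=\iota^2/12$ and $L=\log(1/W_*)$.

*Claim. There is $S=S(\nu,\iota)$ such that, if $\chi_j\le\frac12$ and $W_j\ge W_*$ for $j\le k$, and $\sum_{j\le k}\tau_j^2\le L$, then $\sum_{j\le k}\tau_j\le S$.*

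To prove the claim, note that $Y\le R\le Y/\sqrt{W_*}$. The bound $\chi\le\frac12$ gives $\delta\le|\lambda-\rho|$, so $D\le a(\delta+2|\lambda-\rho|)\le2R$. Hence $R+D\le CY$ with $C=3/\sqrt{W_*}$. Since $\tau=D/(\alpha^{-1}+1-\sigma)$ and the rule is $\nu$-long,
$$\alpha\ge\frac\nu{\max(1,CY)},\qquad D\le\frac{2\tau}\nu\max(1,CY).\tag{12}$$

Let $\beta=\nu^2/(8C^2)$, and choose $Y_1\ge2$ with $(1+2/Y_1)^2\le1+4\beta$. Call a step *quiet* if $X\ge X_1$ and $\tau\le\tau_1$. Here $X_1$ is so large and $\tau_1$ so small that $(1-2/X_1)(1-\tau_1)\ge1-\beta$, and that $\sigma+D\le\frac12$ in every quiet step with $Y\le2Y_1$. The latter is possible by (12) and $\sigma=Y/X$.

- In a quiet step with $Y\le2Y_1$ we have
$$Y'\ge\big(1+\tfrac\alpha2\big)Y\ge\Big(1+\frac\nu{4CY_1}\Big)Y,\qquad\tau\le2D\le2CY.$$
- In a quiet step with $Y>Y_1$ we have $\alpha<1/(R-1)\le2/Y$ and $\alpha R\ge\nu/C$. Hence $c\ge1-2/X_1$ and $Y'\ge(1-\beta)Y$, while (9) gives $D'\le(1-2\beta)D$. Therefore
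$$\frac{D'}{Y'}\le(1-\beta)\frac DY,\qquad\tau\le\frac D{R+D-\sigma}\le\frac{2D}Y\le2C .$$

Consider a run of consecutive quiet steps. Once $Y>Y_1$ this remains true, by the first case if $Y\le2Y_1$ and by the second otherwise. Before that moment, $\tau\le2CY$ and $Y\le Y_1$ grows geometrically. After it, $\tau\le2D/Y$ and $D/Y\le C$ decays geometrically. So the sum of $\tau$ over the run is bounded in terms of $\nu$ and $\iota$.

By (11), the steps with $X<X_1$ come first, and the sum of $\tau$ over them is bounded in terms of $X_1/\iota$. At most $L/\tau_1^2$ steps have $\tau>\tau_1$. Hence there are at most $1+L/\tau_1^2$ quiet runs, and the claim follows.

Now choose $\rho_0$ so that, for $\rho>\rho_0$, the number $\chi_*=2\delta e^{4S}/\iota^2$ satisfies $9\chi_*(S+1)\le1$. We show by induction on $k$ that $\chi_j\le\chi_*$ for $j<k$ and $\sum_{j<k}\tau_j\le S$.

Given this for $k$, (11) yields $|\operatorname{Im}\lambda_k|\ge\iota e^{-2S}$. Thus $\chi_k\le\chi_*\le\frac12$ and $\sum_{j\le k}\tau_j\le S+1$. By (11) again,
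$$1\ge W_j\ge W_0\exp\Big(\sum_{i<j}\tau_i^2-1\Big)\ge W_*\exp\Big(\sum_{i<j}\tau_i^2\Big),\qquad j\le k+1 .$$
The claim now gives $\sum_{j\le k}\tau_j\le S$, which completes the induction. Take $c_0=\iota e^{-2S}$ and use (7). □

The constants do not depend on $a_0$. Hence rescaling the starting point, as proposed in [1, Section A.4.4], does not by itself prevent this failure.

### 5.3 Arbitrary step lengths

The test of [1] restores convergence by shortening the steps. We show that no choice of steps can make the method fast, even one made with knowledge of the solution. The starting point is the optimal spectrum, slightly shifted in frequency.

**Theorem 5.3** *Let $\delta\le\frac1{100}$, $\lambda_0=\rho e^{i\sqrt\delta}$ and $a_0=1/\delta$. Then $J(\Lambda_0)-J(\hat\Lambda)\le1$. For every choice of positive feasible step lengths, the Newton iterates satisfy*
$$J(\Lambda_k)-J(\hat\Lambda)\ge\frac1{20}\qquad\text{for all }k\le\frac1{300\,\delta}.$$

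**Proof.** We have $D_0=1$ and $1<\sigma_0\le2$, and by (7) the initial gap is $\sigma_0-1$. Put $U=|y|/\max(\sigma,1)$ and $u=U_0$. Then
$$u\ge\frac{\rho\sin\sqrt\delta}\delta\ge\frac{0.99}{\sqrt\delta}>8 .$$
We prove by induction that $U_k\ge u/2$ for $k\le u^2/256$.

In a step with $U\ge u/2$ we have $R\ge|y|\ge u/2$ and $\alpha\le2/R$. Hence $\alpha\le\frac12$, $\alpha\sigma\le\frac12$ and $\tau\le2\alpha D$. Since $\chi\le2$, (8) gives $\sigma'\le c\sigma$. Together with the identity $c\sigma-1=(\sigma-1)(1-\alpha\sigma)$, this shows that $\max(\sigma',1)\le c\max(\sigma,1)$. Therefore
$$U'\ge(1-\tau)U .$$

Next, $(1+\alpha)^2\le1+3\alpha\le1+\frac12\alpha^2R^2+\frac9{2R^2}$, so (9) gives
$$D'^2\le\Big(1+\frac{18}{u^2}\Big)D^2-\frac{u^2}8(\alpha D)^2 .$$
Suppose $U_j\ge u/2$ for all $j<k$, where $k\le u^2/256$. Then $D_j^2\le2$ for $j\le k$, and summing the last inequality gives $\sum_{j<k}(\alpha_jD_j)^2\le16/u^2$. By the Cauchy–Schwarz inequality,
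$$\sum_{j<k}\tau_j\le\frac{8\sqrt k}u\le\frac12 ,$$
and hence $U_k\ge u/2$.

Finally, $U\le|y|/\sigma\le2|\lambda-\rho|/\delta$, so $|\lambda_k-\rho|^2/\delta\ge0.06$. The theorem follows from (7), since $u^2/256>1/(300\delta)$. □

The bound is exponential in the number of digits of $\rho$. It is a consequence of moving along straight lines in $\Lambda$. To see this, write $Q=|f_0+f_1e^{-i\theta}|^2$ with $f_0=\sqrt a$ and $f_1=-\sqrt a\,\lambda$. Move the factor $(f_0,f_1)$ along a straight line, with the velocity induced by the same Newton direction. By (10),
$$f_0'=\big(1+\tfrac\alpha2(1-\sigma)\big)f_0,\qquad\lambda'=\lambda+\frac{\alpha D}{1+\frac\alpha2(1-\sigma)}\,(\rho-\lambda).$$
The pole now stays on the line through $\rho$. From the starting point of Theorem 5.3, the step $\alpha=2/(1+\sigma_0)$ gives $\lambda_1=\rho$ and $\sigma_1<1$. A second step can then make $\sigma_2=1$.

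Thus two suitably chosen steps in the spectral factor reach the optimum exactly, whereas every choice of steps in $\Lambda$ needs more than $1/(300\delta)$. This is an advantage of the factor parameterization of [1, 2, 4] that does not involve rounding errors.

## 6 Conclusions

We have shown that Newton's method with a standard line search can converge to non-optimal boundary points of the dual problem. This happens for open sets of data and starting points, and at simple points it is governed by one number, the index $\kappa$. Some modification, such as the test of [1], is therefore necessary for Newton's method, although steepest descent needs none. In the first order problem, a modification that only changes step lengths cannot avoid a number of iterations that is exponential in the precision of the data.

The local analysis is limited to simple boundary points, and the global analysis of Newton's method to the first order problem. We have not decided the case $\rho^2=2/3$, nor whether quasi-Newton methods can stall in the same way.

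## Appendix

### Proof of Lemma 3.1

*Part 1.* Near $\bar\theta$, $\det Q_\Lambda$ is $d_\Lambda$ times a positive analytic function. There is a local coordinate $t$, analytic in $(\theta,\Lambda)$, such that $d_\Lambda=\mu+t^2$. Up to analytic terms, the contribution of this zero to $\int\Psi\log\det Q_\Lambda$ is therefore
$$I=\int_{-t_0}^{t_0}\phi(t)\log(t^2+\mu)\,dt,\qquad\phi=\frac\Psi{2\pi}\frac{d\theta}{dt}>0 .$$
Here $t_0$ is small and $\phi$ also depends analytically on $\Lambda$.

Let $\Phi$ be the primitive of $\phi$ with $\Phi(0)=0$, and write the even part of $2t\Phi(t)$ as $E(t^2)$. Then $E(s)=2\phi(0)s+O(s^2)$. Integrating by parts,
$$I=\text{analytic}-\int_{-t_0}^{t_0}\frac{E(t^2)-E(-\mu)}{t^2+\mu}\,dt-E(-\mu)\int_{-t_0}^{t_0}\frac{dt}{t^2+\mu}.$$
The first integral is analytic in $\Lambda$. The second equals $\pi/\sqrt\mu-(2/\sqrt\mu)\arctan(\sqrt\mu/t_0)$, and its last term is analytic in $\mu$. Hence
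$$I=\text{analytic}+2w\sqrt\mu,\qquad w=-\frac{\pi E(-\mu)}{2\mu}.$$
The function $w$ is analytic and equals $\pi\phi(0)$ when $\mu=0$. For $m=1$ this is $\Psi(\bar\theta)/\sqrt{2M}$. For real data the zero $-\bar\theta$ contributes the same amount. The formula for $J$ extends to $\mu=0$ by monotone convergence.

*Part 2.* It suffices to treat $\xi=(\bar\theta,0)$. Put $g(\xi)=G(e^{i\theta})(\bar v+u)$, so that $\ell_\xi(\Lambda)=g^*\Lambda g$, and let $z=e^{i\bar\theta}$.

First, $g\notin\operatorname{ran}B$. Otherwise $(\zeta I-A)g=(\zeta-z)g+B\bar v$ lies in $\operatorname{ran}B$ for every $\zeta$, so $g\in\operatorname{ran}G(\zeta)$ on the whole circle. Then $g^*\bar\Lambda g=0$ forces $\det Q_{\bar\Lambda}\equiv0$.

It follows that $\partial_\theta g=-iz(zI-A)^{-1}g$ is not in $\operatorname{ran}G(z)$. The vectors $g$, $ig$ and the derivatives of $g$ in $u$ form a real basis of $\operatorname{ran}G(z)$. Hence these vectors and $\partial_\theta g$ are independent over $\mathbb R$.

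For real data, $\operatorname{Re}g$ and $\operatorname{Im}g$ are independent as well. Otherwise both $(zI-A)g$ and $(\bar zI-A)g$ lie in $\operatorname{ran}B$, and then so does $g$.

A linear relation among $\ell_\xi$ and $D\ell_\xi$ has the form $\operatorname{Re}(f^*\Lambda g)=0$, where $f$ is a real combination of $g$ and its derivatives. These functionals vanish on $\mathcal L^\perp$, so the relation holds for all Hermitian $\Lambda$, or all real symmetric $\Lambda$ for real data. In both cases $\Lambda g$ ranges over all vectors whose inner product with $g$ is real. Thus $f$ is a real multiple of $ig$, and the relation is trivial.

*Part 3.* Let $P\neq0$ lie in the face of $\bar\Lambda$. For small $|s|$ the point $\bar\Lambda+sP$ is on the boundary, where $h=J$. Since $Q_{\bar\Lambda}\pm sQ_P\ge0$, the eigenvalues of $Q_{\bar\Lambda}^{-1}Q_P$ are bounded on the circle. We may therefore differentiate under the integral, and
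$$\nabla^2h[P,P]=\int\Psi\operatorname{tr}(Q_{\bar\Lambda}^{-1}Q_P)^2>0 .$$
By Part 2 and continuity, the same holds in a neighbourhood. □
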